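# A SHORT PROOF OF AN INCLUSION THEOREM FOR WEIGHTED LEAST SQUARES SOLUTIONS OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a finite system of linear inequalities in $\mathbb R^n$ with nonzero rows and positive weights. Iusem and De Pierro showed that, if every right hand side is strictly decreased, then for suitable new positive weights all weighted least squares solutions of the new system are weighted least squares solutions of the old one. This note gives a short self-contained proof. It consists of two minimizations, one to select a point and one to select the weights. The only fact about polyhedra that it uses is that a finitely generated cone is closed.

**Key words and phrases:** Linear inequalities, weighted least squares, projections on convex sets.

**Classification:** 52A05, 65F10, 90C25

## 1. Introduction

Fix nonempty closed convex subsets $C_1,\dots,C_m$ of a real Hilbert space $H$. Write $P_ix$ for the point of $C_i$ nearest to $x$, and put $R_ix=x-P_ix$. Denote by $S$ the set of vectors in $\mathbb R^m$ whose components are positive and add up to 1. For $\lambda\in S$ put

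$$Px=\sum_{i=1}^m\lambda_iP_ix,\qquad f_\lambda(x)=\sum_{i=1}^m\lambda_i\|R_ix\|^2,\tag{1}$$

$$F(\lambda)=\{x: Px=x\}=\Big\{x:\sum_{i=1}^m\lambda_iR_ix=0\Big\}.\tag{2}$$

De Pierro and Iusem [3] identified $F(\lambda)$ with the set of minimizers of $f_\lambda$, that is, with the weighted least squares solutions of the system $x\in C_i$ $(1\le i\le m)$.

The linear case is that of a system

$$Ax\le b,\tag{3}$$

where $A\in\mathbb R^{m\times n}$ has nonzero rows $a^i$ and $C_i=\{x\in\mathbb R^n:\langle a^i,x\rangle\le b_i\}$. Here we write $F_b(\lambda)$ and $f_{\lambda,b}$ to display the right hand side. Inequalities between vectors, strict or not, are meant in every component.

In [5], Iusem and De Pierro proved the following:

i) If $z\in F(\lambda)$, then $F(\lambda)$ is the intersection of the sets $C_i+R_iz$.

ii) If the sets $C_i$ have no common point, then $F(\lambda)$ has no interior point.

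iii) In the linear case, given $\lambda\in S$ and $c<b$, there is $\mu\in S$ with $F_c(\mu)\subset F_b(\lambda)$.

Statement iii) is their main result, Theorem 3 of [5], where $c=b-\epsilon$ and the inclusion is written $F(\mu,\epsilon)\subset F(\lambda,0)$. Neither system is assumed feasible. Their proof, the only one known to us, passes to a quadratic program in slack variables and invokes the Frank–Wolfe theorem. It then describes the projected feasible set by an auxiliary nonnegative matrix, analyzes the zero pattern of the active rows of that matrix, and builds the weights from a selection of those rows.

The proof below works with $A$ itself. We minimize $f_{\lambda,c}$ over $F_b(\lambda)$, and then increase the weights so as to make the gradient at the minimizer as short as possible. Comparing the two optimality conditions shows that this shortest gradient is zero. No auxiliary matrix or analysis of zero patterns is needed, and neither the Frank–Wolfe theorem nor a multiplier rule is invoked.

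The ingredients have precedents. The first minimization is the counterpart, in the variable $x$, of problem (18) of [5]. The second is the familiar least norm device for proving theorems of the alternative (see Dax [2]). In effect it proves Stiemke's alternative [6] for the violated rows. Existence and characterization of least squares solutions of (3) are treated by Han [4] and by Contesse, Hiriart-Urruty and Penot [1]. Every such fact that we need is proved here.

Section 2 derives the characterization from [3], together with i) and ii), from one inequality. Section 3 proves iii).

## 2. The set $F(\lambda)$ for arbitrary closed convex sets

**Theorem 1** ([3], [5]). *For $\lambda\in S$, $F(\lambda)$ is the set of minimizers of $f_\lambda$. If $z\in F(\lambda)$, then $F(\lambda)=\bigcap_{i=1}^m(C_i+R_iz)$.*

**Proof:** For every $x\in H$,

$$f_\lambda(Px)\le\sum_i\lambda_i\|Px-P_ix\|^2=f_\lambda(x)-\|x-Px\|^2,$$

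so every minimizer belongs to $F(\lambda)$.

Now let $z\in F(\lambda)$ and $x\in H$. Since $P_ix\in C_i$, we have $\langle R_iz,P_iz-P_ix\rangle\ge0$, that is, $\langle R_iz,R_ix-R_iz\rangle\ge\langle R_iz,x-z\rangle$. Multiply by $\lambda_i$ and add. The right hand side becomes zero by (2), so expanding $\|R_iz+(R_ix-R_iz)\|^2$ gives

$$f_\lambda(x)\ge f_\lambda(z)+\sum_i\lambda_i\|R_ix-R_iz\|^2.$$

Thus $z$ is a minimizer, and every minimizer $x$ satisfies $x=P_ix+R_iz\in C_i+R_iz$ for all $i$. Conversely, if $x-R_iz\in C_i$ for all $i$, then $\|R_ix\|\le\|R_iz\|$ for all $i$, so $x$ is a minimizer. ∎

Statement ii), which is not used later, follows at once.

**Corollary 1** ([5]). *If $\bigcap_iC_i=\emptyset$ and $\lambda\in S$, then $F(\lambda)$ has empty interior.*

**Proof:** Given $z\in F(\lambda)$, choose $j$ with $R_jz\ne0$. For $0<t<1$ the point $z-(1-t)R_jz$ is nearer to $z$ than $P_jz$ is, so it lies outside $C_j$. By Theorem 1, $z+tR_jz\notin F(\lambda)$. ∎

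## 3. The inclusion theorem in the linear case

Dividing each inequality by $\|a^i\|$ changes neither the half spaces nor the relation $c<b$, so we assume $\|a^i\|=1$. Let $u^+$ denote the componentwise positive part of $u$. For any right hand side $c$ and any point $z$, with $r=(Az-c)^+$, we have $R_iz=r_ia^i$ and $f_{\lambda,c}(z)=\sum_i\lambda_ir_i^2$. Hence (2) and Theorem 1 give

$$z\in F_c(\lambda)\iff\sum_i\lambda_ir_ia^i=0,\tag{4}$$

$$z\in F_c(\lambda)\ \Longrightarrow\ F_c(\lambda)=\{x:Ax\le c+r\}.\tag{5}$$

Two standard lemmas ensure that our minima are attained. The proof of the first is Carathéodory's argument.

**Lemma 1.** *The cone of nonnegative combinations of finitely many vectors in a Euclidean space is closed.*

**Proof:** Represent a point of the cone with as few nonzero coefficients as possible. The vectors used are linearly independent: otherwise, subtracting a suitable multiple of a linear relation among them would remove one coefficient and keep the others nonnegative. So the cone is a finite union of images of orthants under injective linear maps, and these images are closed. ∎

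**Lemma 2.** *Let $\lambda\in S$, $c\in\mathbb R^m$ and $d\ge c$, where the components of $d$ may be $+\infty$. If $Q=\{x:Ax\le d\}$ is nonempty, then $f_{\lambda,c}$ attains its minimum on $Q$.*

**Proof:** The cone $K=\{u:Ax\le u\text{ for some }x\}$ is generated by the columns of $A$, their negatives and the coordinate vectors. By Lemma 1,

$$Y=\{y\in\mathbb R^m:\ c+y\in K,\ 0\le y\le d-c\}$$

is closed. It contains $(Ax-c)^+$ for every $x\in Q$. Let $y$ minimize the coercive function $\sum_i\lambda_iy_i^2$ on $Y$, and choose $z$ with $Az\le c+y$. Then $z\in Q$ and $(Az-c)^+\le y$, so $f_{\lambda,c}(z)\le\sum_i\lambda_iy_i^2\le f_{\lambda,c}(x)$ for all $x\in Q$. ∎

We can now prove iii).

**Theorem 2** ([5, Theorem 3]). *Let $A\in\mathbb R^{m\times n}$ have nonzero rows, let $\lambda\in S$, and let $b,c\in\mathbb R^m$ satisfy $c<b$. Then there is $\mu\in S$ such that $\emptyset\ne F_c(\mu)\subset F_b(\lambda)$.*

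**Proof:** By Lemma 2 with $Q=\mathbb R^n$ and Theorem 1, $F_b(\lambda)$ is nonempty. By (5), applied with right hand side $b$,

$$F_b(\lambda)=\{x:Ax\le d\}\quad\text{for some }d\ge b>c.$$

Use Lemma 2 to choose $z$ minimizing $f_{\lambda,c}$ on $F_b(\lambda)$, and put $r=(Az-c)^+$. Next choose $v\ge\lambda$ so that

$$g=\sum_iv_ir_ia^i$$

has the least possible norm. This can be done because the vectors of this form make up a translate of a finitely generated cone, which is closed by Lemma 1. We show that $g=0$.

Increasing $v_i$ cannot decrease $\|g\|^2$, so

$$r_i\langle a^i,g\rangle\ge0\qquad(1\le i\le m).\tag{6}$$

It follows that $z-tg\in F_b(\lambda)$ for small $t>0$. Indeed, if $r_i>0$, then $\langle a^i,z-tg\rangle\le\langle a^i,z\rangle\le d_i$ by (6). If $r_i=0$, then $\langle a^i,z\rangle\le c_i<d_i$, and a short step preserves the $i$-th inequality.

The function $s\mapsto(s^+)^2$ has derivative $2s^+$, so the choice of $z$ gives

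$$0\le\frac{d}{dt}f_{\lambda,c}(z-tg)\Big|_{t=0}=-2\sum_i\lambda_ir_i\langle a^i,g\rangle.$$

Hence equality holds in (6) for every $i$, and $\|g\|^2=\sum_iv_ir_i\langle a^i,g\rangle=0$.

Take $\mu=v/\sum_iv_i\in S$. Since $g=0$, (4) gives $z\in F_c(\mu)$. Each $c_i+r_i=\max\{c_i,\langle a^i,z\rangle\}$ is at most $d_i$, so by (5)

$$F_c(\mu)=\{x:Ax\le c+r\}\subset\{x:Ax\le d\}=F_b(\lambda).\qquad∎$$

In geometric terms, the only faces of $F_b(\lambda)$ that can stop $z$ from improving further come from inequalities of the tightened system that $z$ violates. Giving those inequalities more weight therefore has the same effect as confining $z$ to $F_b(\lambda)$.

This is where $c<b$ is used, and it cannot be weakened to $c\le b$. For the system $x\le0$, $-x\le0$ on the line, $F_b(\lambda)=\{0\}$, whereas $c=(-1,0)$ gives $F_c(\mu)=\{-\mu_1\}$ for every $\mu\in S$.
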